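# On linear functionals for infinitely divisible moving average random fields with a singular kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate linear functionals of the Lévy density $v_0$ of a random measure $\Lambda$ from $n$ low-frequency observations of the field $\int_{\mathbb R^d}f(t-s)\Lambda(ds)$. For Lévy processes, a Gaussian component forces logarithmic rates. We show that this is not so in dimension $d\ge2$ if the compactly supported kernel $f$ has the singularity $(s_1\cdots s_d)^{-1/p}$ of a fractional Lévy sheet. Whenever the characteristic function of $\Lambda$ decays faster than any power, the minimax risk for a test function $v$ with compact support away from the origin is of exact order $\|v\|_{H^\kappa}^2/n$, where $\kappa=pd/(2d-2)$. We also prove a central limit theorem and find the polynomial minimax rate for $v_0$. The effect disappears for bounded kernels and for independent copies of a single observation.

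## 1 Introduction

Let $\Lambda$ be a stationary, independently scattered, infinitely divisible random measure with Lévy density $v_0$, and let $f$ be a known kernel with compact support. The moving average random field
$$X(t)=\int_{\mathbb R^d}f(t-s)\,\Lambda(ds),\qquad t\in\mathbb R^d,$$
is observed at the points $j\Delta$, $j\in W$. The mesh size $\Delta>0$ is fixed, and $W\subset\mathbb Z^d$ has $n$ elements. Estimators for $v_0$ were constructed in [4, 7]. Roth [12] proved a central limit theorem with rate $n^{-1/2}$ for the linear functional
$$\mathcal Lv=\langle v,uv_0\rangle_{L^2(\mathbb R)},\qquad u(x)=x.$$
It requires that $\Lambda$ has no Gaussian part and that the characteristic function of $X(0)$ decays more slowly than $|t|^{-1/2}$ (see [12, Assumption 3.1 and Lemma 4.1]).

Such conditions go back to the Donsker theorem of Nickl and Reiß [10] for Lévy processes, where some restriction of this kind is unavoidable. If a Lévy process has a Gaussian part, the optimal rates over classes of finite smoothness are logarithmic, both for linear functionals [9, Theorem 4.4] and for the Lévy density [5]. Information bounds for Lévy processes are given in [13]. Moving averages on the line with a Gaussian part were studied in [1, 2], again with logarithmic rates. The estimators in [1, 2, 4, 7, 12] all use only the law of the single variable $X(0)$.

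In this paper we ask whether the logarithmic barrier is also present for random fields. The assumptions of [12] allow unbounded kernels, and we consider
$$f(s)=(s_1\cdots s_d)^{-1/p}\,g(s)\,\mathbf 1_{(0,\theta)^d}(s),\qquad p>2,\tag{1.1}$$
with $g$ smooth and positive. This class contains the truncated kernels of fractional Lévy sheets and products of truncated gamma kernels.

For $d\ge2$ and $\theta>\Delta$ there is no such barrier. Put
$$\kappa=\frac{pd}{2(d-1)}.\tag{1.2}$$
For every $v\in H^\kappa(\mathbb R)$ with compact support away from the origin, we construct an asymptotically normal estimator of $\mathcal Lv$ with rate $n^{-1/2}$. It needs no smoothness of $v_0$ and no condition on the decay of any characteristic function.

Conversely, suppose that the characteristic function of $\Lambda$ decays faster than any power and that $v_0$ is bounded below near the support of $v$. Then $v\in H^\kappa(\mathbb R)$ is *necessary* for this rate. A $\beta$-Hölder Lévy density then has the pointwise minimax rate $n^{-\beta/(2\beta+2\kappa+1)}$. To our knowledge, no polynomial rate over such classes was known for a moving average with a Gaussian part sampled on a fixed lattice.

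The reason is visible in the plane. Let $g=1$, and let $\Lambda$ have a jump of size $x$ at $-s$, where $s_1,s_2>0$ are small. This jump contributes
$$y_0=x(s_1s_2)^{-1/p},\qquad y_1\approx x(\Delta s_2)^{-1/p},\qquad y_2\approx x(\Delta s_1)^{-1/p}$$
to $X(0)$, $X(\Delta e_1)$ and $X(\Delta e_2)$. All three values are large compared with the remaining noise. Each of them depends on the unknown position $s$, but the position cancels in $y_1y_2/y_0\approx\Delta^{-2/p}x$. A small fraction of the jumps is therefore measured with high precision. This uses the dependence of the sample: independent copies of $X(0)$ admit no polynomial rate.

The main step of the proof turns this approximation into an exact identity that involves only a fixed, arbitrarily small band of frequencies. The estimator then uses the logarithmic series known from decompounding [3], combined with U-statistics [6]. Its variance is controlled by the classical one-big-jump argument for heavy tails. The lower bounds use the perturbation formula for Poisson processes [8, Chapter 19] and Le Cam's two-point method.

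Section 2 fixes notation and recalls some standard facts. Section 3 introduces the estimator and states the results. The upper bound is proved in Section 4 and the lower bound in Section 5. Two auxiliary lemmas are given in the Appendix.

## 2 Preliminaries

### 2.1 Notation

We write $\nu_d$ for the Lebesgue measure, $e_1,\dots,e_d$ for the unit vectors, $\mathbb R^\times=\mathbb R\setminus\{0\}$ and $\langle y\rangle=1+|y|$. The relation $a\lesssim b$ means $a\le Cb$ with a constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

The Fourier transform is $\mathcal F_+\phi(t)=\int e^{it\cdot y}\phi(y)\,dy$, and its support is called the *spectrum* of $\phi$. The Schwartz space is denoted by $\mathscr S$. For $\gamma\in\mathbb R$, the Sobolev space $H^\gamma=H^\gamma(\mathbb R)$ has the norm $\|\langle\cdot\rangle^\gamma\mathcal F_+\phi\|_2$, which is infinite if $\phi\notin H^\gamma$.

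We fix a real, even function $\rho\in\mathscr S(\mathbb R^{d+1})$ such that $\mathcal F_+\rho$ is nonnegative, equals $1$ for $|t|\le1$ and vanishes for $|t|\ge2$. Put $\rho_a(y)=a^{d+1}\rho(ay)$.

Finite sets $W\subset\mathbb Z^d$ are *regularly growing* if $n=|W|\to\infty$ and $|\partial W|/n\to0$. Here $\partial W$ is the set of lattice points at maximum-norm distance $1$ from $W$. All limits in $W$ are taken along such a sequence.

### 2.2 Infinitely divisible random measures

Let $\Lambda$ have the characteristic triplet $(a_0,b_0,v_0)$, where $\int x^2v_0(x)\,dx<\infty$. Thus $\mathbb Ee^{it\Lambda(B)}=e^{\nu_d(B)K(t)}$ with
$$K(t)=ita_0-\tfrac12b_0t^2+\int_{\mathbb R}\big(e^{itx}-1-itx\mathbf 1_{[-1,1]}(x)\big)v_0(x)\,dx.$$
Let $F$ be a vector-valued, square integrable function with compact support. By [11], the vector $\int F(-s)\Lambda(ds)$ is infinitely divisible with characteristic function $\exp\int K(t\cdot F(s))\,ds$. Its Lévy measure $\Pi$ is given by
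$$\int\Phi\,d\Pi=\int_{\mathbb R}\int_{\mathbb R^d}\Phi(xF(s))\,ds\;v_0(x)\,dx,\qquad\Phi(0)=0.\tag{2.1}$$
By the *jumps* of this vector we mean the points of the Poisson process with intensity $\Pi$ in its Lévy–Itô decomposition.

For a Poisson process $\eta$ with intensity $\mu$ and a nonnegative or integrable function $H$, the Mecke equation [8, Theorem 4.1] states that
$$\mathbb E\sum_{z\in\eta}H(z,\eta)=\int\mathbb EH(z,\eta+\delta_z)\,\mu(dz).\tag{2.2}$$

### 2.3 U-statistics

Let $T_1,\dots,T_N$ be i.i.d., and let $\Psi=\Psi(T_1,\dots,T_l)$ be symmetric and square integrable. Denote by $\hat\Psi$ the average of $\Psi$ over all $l$-element subsets of the sample. Put $\Psi^{(1)}(y)=\mathbb E\Psi(y,T_2,\dots,T_l)-\mathbb E\Psi$. By Hoeffding [6],
$$\operatorname{Var}\hat\Psi\le\frac lN\,\mathbb E\Psi^2,\qquad\sqrt N(\hat\Psi-\mathbb E\Psi)-\frac l{\sqrt N}\sum_{j=1}^N\Psi^{(1)}(T_j)\to0\ \text{ in }L^2\tag{2.3}$$
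as $N\to\infty$.

## 3 Linear functionals for moving averages with a singular kernel

### 3.1 The setting

We observe $Y_j=X(j\Delta)$, $j\in W$. Fix compact intervals $J_0\subset J_1\subset J_2\subset(0,\infty)$, each contained in the interior of the next. Fix also a smooth function $\zeta$ that equals $1$ on $J_1$ and has its support in the interior of $J_2$. Our test functions are supported in $J_0$. Negative jumps are treated by passing to $-\Lambda$.

**Assumption 3.1.** The kernel has the form (1.1) with $p>2$ and a positive function $g\in C^\infty(\mathbb R^d)$. Moreover, $d\ge2$ and $\theta>\Delta$.

With $\kappa$ from (1.2), let $\mathcal U=\{v\in H^\kappa:\operatorname{supp}v\subset J_0\}$. For $M>0$, let $\mathcal T(M)$ be the set of all triplets with
$$|a_0|+b_0+\int_{\mathbb R}\max\{x^2,|x|^p\}\,v_0(x)\,dx+\sup_{J_2}v_0\le M.$$

### 3.2 An estimator for $\mathcal Lv$

The vector $T=(Y_0,Y_{e_1},\dots,Y_{e_d})$ is of the type described in Section 2.2, with
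$$F(s)=\big(F_0(s),\dots,F_d(s)\big)=\big(f(s),f(s+\Delta e_1),\dots,f(s+\Delta e_d)\big).$$
Let $\psi$ be its characteristic function and $\Pi$ its Lévy measure. For a function $\Phi$ of $y=(y_0,\dots,y_d)$, put
$$\mathcal A\Phi(x)=\int_{\mathbb R^d}\Phi(xF(s))\,ds,\qquad x\in\mathbb R^\times.$$
By (2.1), every $\Pi$-integrable solution of $\mathcal A\Phi=uv$ satisfies $\int\Phi\,d\Pi=\mathcal Lv$.

Let $\mathcal B_\delta$ be the space of continuous real functions $\Phi$ on $\mathbb R^{d+1}$ that have polynomial growth, have spectrum in $\{|t|\le\delta/2\}$, and satisfy $\Phi(y)=O(|y|^3)$ as $y\to0$.

**Proposition 3.2.** *Let Assumption 3.1 hold and let $\delta\in(0,1]$. There is a linear map $\mathcal U\ni v\mapsto\Phi_v\in\mathcal B_\delta$ such that $\mathcal A\Phi_v=uv$.*

We always use the solution constructed in Section 4.3. With the difference operator $\nabla_y\Phi=\Phi(\cdot+y)-\Phi$, define the symmetric functions
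$$\Psi_l(z_1,\dots,z_l)=\nabla_{z_1}\cdots\nabla_{z_l}\Phi_v(0),\qquad l\ge1.$$

Next, put $m=\lceil\theta/\Delta\rceil+1$ and
$$W^\circ=\{j\in W:j+e_1,\dots,j+e_d\in W\},\qquad N=\lfloor|W^\circ|/m^d\rfloor.$$
Since $|W\setminus W^\circ|\le d|\partial W|$, we have $N/n\to m^{-d}$. Choose $N$ points $j\in W^\circ$ in one coset of $m\mathbb Z^d$. The vectors $(Y_j,Y_{j+e_1},\dots,Y_{j+e_d})$ depend on $\Lambda$ only through the disjoint cubes $j\Delta+(-\theta,\Delta)^d$. They are therefore independent copies $T_1,\dots,T_N$ of $T$. In the notation of Section 2.3, our estimator is
$$\hat{\mathcal L}_Wv=\sum_{l=1}^N\frac{(-1)^{l+1}}l\,\hat\Psi_l.$$

### 3.3 Consistency and a central limit theorem

**Theorem 3.3.** *Let Assumption 3.1 hold, let $M>0$, and let $\delta=\delta(f,\Delta,M)$ be sufficiently small. There is a constant $C$ such that*
$$\mathbb E\big(\hat{\mathcal L}_Wv-\mathcal Lv\big)^2\le\frac CN\,\|v\|_{H^\kappa}^2$$
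*for all $v\in\mathcal U$, all triplets in $\mathcal T(M)$ and all $W$ with $N\ge1$. As $W$ is regularly growing,*
$$\sqrt n\,\big(\hat{\mathcal L}_Wv-\mathcal Lv\big)\xrightarrow{d}\mathcal N(0,\sigma_v^2),\qquad\sigma_v^2=m^d\,\mathbb E\Big(\sum_{l\ge1}(-1)^{l+1}\Psi_l^{(1)}(T)\Big)^2<\infty.$$

The estimator is linear in $v$, so the Cramér–Wold device gives joint convergence for finitely many test functions.

### 3.4 Lower bounds

**Assumption 3.4.**

1. $\operatorname{Re}K(t)/\log|t|\to-\infty$ as $|t|\to\infty$.
2. $v_0\ge2c_0$ on $J_2$ for some $c_0>0$.

The first condition holds if $b_0>0$. It also holds if $v_0(x)\gtrsim x^{-1-a}$ for small $x>0$ and some $a>0$, as for tempered stable or normal inverse Gaussian noise.

Let $\mathcal H$ be the set of measurable functions $h$ with support in $J_1$ and $|h|\le c_0$. For $h\in\mathcal H$, consider the random measure with exponent $K(t)+\int(e^{itx}-1)h(x)\,dx$. Its Lévy density is $v_0+h$. We denote the resulting law of $(Y_j)_{j\in W}$ by $\mathbb P_h^W$ and the expectation by $\mathbb E_h$.

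**Theorem 3.5.** *Let Assumption 3.4 hold, and suppose that one of the following is true:*

- *(a) Assumption 3.1 holds, and $\gamma=\kappa$;*
- *(b) $f$ has the form (1.1) with $d=1$ or $\theta\le\Delta$, and $\gamma>0$ is arbitrary;*
- *(c) $f\in L^q(\mathbb R^d)$ is any kernel with compact support, $2\le q<\infty$, and $\gamma=q/2$.*

*Then there is a constant $C$ such that, for all finite $W$ and all $h\in\mathcal H$,*
$$\|\mathbb P_h^W-\mathbb P_0^W\|_{TV}\le C\sqrt n\,\|h\|_{H^{-\gamma}}.\tag{3.1}$$

The two theorems determine the order of the minimax risk
$$\operatorname{risk}_W(v)=\inf_{\hat L}\sup_{h\in\mathcal H}\mathbb E_h\big(\hat L-\langle v,u(v_0+h)\rangle_{L^2(\mathbb R)}\big)^2,$$
where the infimum runs over all measurable functions of the whole sample.

**Corollary 3.6.** *Let Assumptions 3.1 and 3.4 hold, and let $(a_0,b_0,v_0)\in\mathcal T(M)$. There are $c,C>0$ such that every $v\in L^2(\mathbb R)$ with support in $J_0$ satisfies*
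$$c\,\|v\|_{H^\kappa}^2\le\liminf n\operatorname{risk}_W(v)\le\limsup n\operatorname{risk}_W(v)\le C\,\|v\|_{H^\kappa}^2.$$
*In particular, the rate $n^{-1/2}$ is attainable if and only if $v\in H^\kappa$.*

*Proof.* All perturbed triplets lie in one class $\mathcal T(M')$, so Theorem 3.3 gives the upper bound.

For the lower bound, take a smooth $h$ with support in $J_1$ and $\|h\|_{H^{-\kappa}}=1/(2C)$, where $C$ is the constant in (3.1). For large $n$ we have $h/\sqrt n\in\mathcal H$, and the laws belonging to $0$ and $h/\sqrt n$ are at distance at most $1/2$. Under one of them, any estimator errs by at least $|\langle uv,h\rangle|/(2\sqrt n)$ with probability at least $1/4$. Hence
$$\liminf n\operatorname{risk}_W(v)\ge\langle uv,h\rangle^2/16.$$
Multiplication by a smooth function that equals $1$ on $J_0$ and is supported in $J_1$ is bounded on $H^{-\kappa}$. By duality, the supremum over $h$ is therefore $\gtrsim\|uv\|_{H^\kappa}^2\asymp\|v\|_{H^\kappa}^2$. ∎

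**Corollary 3.7.** *In the setting of Corollary 3.6, let $v_0\in C^\beta(J_2)$ for some $\beta>0$, and let $x_0$ be an interior point of $J_0$. Then*
$$\inf_{\hat v}\ \sup_{h\in\mathcal H,\ \|h\|_{C^\beta}\le1}\mathbb E_h\big(\hat v-(v_0+h)(x_0)\big)^2\asymp n^{-2\beta/(2\beta+2\kappa+1)}.$$
*The upper bound holds uniformly over all triplets in $\mathcal T(M)$ with $\|v_0\|_{C^\beta(J_2)}\le M$.*

*Proof.* Put $b=n^{-1/(2\beta+2\kappa+1)}$. Let $\eta\in C_c^\infty(\mathbb R)$ have integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Apply Theorem 3.3 to $v(x)=(xb)^{-1}\eta((x-x_0)/b)$. The bias is $O(b^\beta)$ and $\|v\|_{H^\kappa}^2\lesssim b^{-2\kappa-1}$, which gives the upper bound.

Now let $\tilde\eta\in C_c^\infty(\mathbb R)$ satisfy $\tilde\eta(0)=1$ and have vanishing moments of orders $0,\dots,\lceil\kappa\rceil$. The function $h=cb^\beta\tilde\eta((\cdot-x_0)/b)$ satisfies
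$$\|h\|_{H^{-\kappa}}\lesssim cb^{\beta+\kappa+1/2}=cn^{-1/2}.$$
For small $c$, the preceding two-point argument applies to $0$ and $h$. ∎

### 3.5 Discussion and examples

**Example 3.8.** For $g=1$, (1.1) is the truncated Riemann–Liouville kernel with Hurst index $1/2-1/p$ in each direction. For $g(s)=e^{-\lambda(s_1+\dots+s_d)}$, it is a product of truncated gamma kernels. Let $d=2$ and $p=3$, and let $\Lambda$ be the sum of Gaussian white noise and an independent gamma random measure. Then the rate $n^{-1/2}$ is attainable exactly for $v\in H^3$, and the minimax rate for the Lévy density is $n^{-\beta/(2\beta+7)}$.

**Remark 3.9.**

(a) The lower bounds in both corollaries use only (3.1), so they hold with $\kappa$ replaced by $\gamma$ in every case of Theorem 3.5. In case (b), and for bounded kernels, $\gamma$ is arbitrary. The rate $n^{-1/2}$ then forces $v\in C^\infty$, and no polynomial rate is possible for $v_0(x_0)$. For $\theta\le\Delta$, the sample consists of independent copies of $X(0)$. The same marginal law thus allows a polynomial rate when the observations overlap, and none when they are independent.

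(b) The exponent $q/2$ in Theorem 3.5(c) cannot be increased, in any dimension $d'$. To see this, take a kernel on $\mathbb R^d$ as in Assumption 3.1, with $p>q$ and $(\theta-\Delta)^d\le\Delta^{d'}$. Let $\iota$ be a measure preserving map from a cube $Q'\subset(0,\Delta)^{d'}$ to $Q=(0,\theta-\Delta)^d$. Define $\tilde f\in L^q(\mathbb R^{d'})$ by
$$\tilde f(s+2^i\Delta e_1)=F_i(\iota(s)),\qquad s\in Q',\quad i=0,\dots,d,$$
and $\tilde f=0$ elsewhere. The differences $2^i-2^j$, $i\ne j$, are distinct. Hence $(\tilde f(s+2^i\Delta e_1))_i$ has at most one nonzero entry for $s\notin Q'$.

Section 4 uses only the distribution of $F$ on $Q$, the fact that $F_1\cdots F_d=0$ elsewhere, and the integrability of $|F|^a$ for $a<p$. It therefore applies to independent translates of $(Y_{2^ie_1})_{i=0}^d$ and gives the rate $n^{-1/2}$ on $\mathcal U$. Finally, $\kappa\to q/2$ as $p\downarrow q$ and $d\to\infty$.

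(c) The estimator requires a bound $M$, and we do not claim that $\sigma_v^2$ is the smallest possible variance. Kernels with different exponents in different directions are not covered by Theorem 3.3.

## 4 Proof of Theorem 3.3

Throughout this section, Assumption 3.1 holds. Constants may depend on $f$, $\Delta$, $M$, $\delta$, the intervals $J_i$ and the order of a derivative. They do not depend on the triplet or on the test function.

### 4.1 Recovering the size of a jump

Put $P(y)=y_1\cdots y_d$ and $Q=(0,\theta-\Delta)^d$. Since $d\ge2$, we have $P(F(s))\ne0$ if and only if $s\in Q$. On $Q$,
$$r_i(s):=F_i(s)/F_0(s)=(s_ig_i(s))^{1/p},\qquad i=1,\dots,d,$$
where the $g_i$ are smooth and positive near $\bar Q$. Consequently,
$$|F(s)|\asymp f(s)\gtrsim1,\qquad P(F(s))\asymp f(s)^{d-1},\qquad s\in Q.\tag{4.1}$$

The map $s\mapsto(s_ig_i(s))_i$ is a diffeomorphism near $0$, and $fr_1\cdots r_d=g\prod_ig_i^{1/p}$ is smooth and positive. So there are $\varepsilon_*\in(0,1)$ and a smooth positive function $\Gamma$ on $[0,(4\varepsilon_*)^p]^d$ such that
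$$f\,r_1\cdots r_d\,\Gamma(r_1^p,\dots,r_d^p)=1$$
at all $s\in Q$ with $\max_ir_i(s)<4\varepsilon_*$. On the cone $\mathcal C=\{y:0<y_i/y_0<4\varepsilon_*,\ i=1,\dots,d\}$, define
$$\xi(y)=\frac{P(y)}{y_0^{d-1}}\,\Gamma\big((y_1/y_0)^p,\dots,(y_d/y_0)^p\big).$$
Then, for every multi-index $\alpha$,
$$\xi(xF(s))=x\ \text{ if }xF(s)\in\mathcal C,\qquad|y^\alpha\partial^\alpha\xi(y)|\lesssim|\xi(y)|\ \text{ on }\mathcal C.\tag{4.2}$$
The second relation holds because the operators $y_i\partial_i$ preserve the class of smooth functions of $((y_j/y_0)^p)_j$.

Fix a nonnegative, nonzero $\chi\in C_c^\infty((1,2)^d)$. For $\varepsilon\le\varepsilon_*$ and $\phi\in C_c^\infty(\mathbb R^\times)$, let
$$\mathcal I_\varepsilon\phi(y)=\frac1{c_\varepsilon}\,\chi\Big(\frac{y_1}{\varepsilon y_0},\dots,\frac{y_d}{\varepsilon y_0}\Big)\phi(\xi(y)),\qquad c_\varepsilon=\int_Q\chi\Big(\frac{r(s)}\varepsilon\Big)ds\asymp\varepsilon^{pd}.$$
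This function belongs to $C_c^\infty(\mathcal C)$, and (4.2) gives
$$\mathcal A\mathcal I_\varepsilon\phi=\phi.\tag{4.3}$$
On its support,
$$|y_0|\asymp|\xi(y)|\,\varepsilon^{-d},\qquad|y_i|\asymp|\xi(y)|\,\varepsilon^{1-d},\quad i\ge1.\tag{4.4}$$
Since $d\ge2$, all coordinates become large as $\varepsilon\to0$.

To remove high frequencies, fix an integer $L>3pd$. For $\Theta\in C_c^\infty(\mathcal C)$, put
$$\mathcal R\Theta=P^{-L}\Theta-\rho_{\delta/4}*(P^{-L}\Theta)\in\mathscr S.$$
Multiplication by a polynomial does not enlarge the spectrum. Hence $\Theta-P^L\mathcal R\Theta$ has spectrum in $\{|t|\le\delta/2\}$.

We will twice construct functions $\Theta_k$ and numbers $\lambda_k\ge1$ such that, for all $\alpha$ and all $j\in\mathbb N$,
$$\big|\partial^\alpha\mathcal F_+[P^{-L}\Theta_k](t)\big|\lesssim\lambda_k^{c(\alpha)}(\lambda_k|t|)^{-j},\qquad|t|\ge\delta/4,\tag{4.5}$$
where $c(\alpha)$ does not depend on $j$. Since $1-\mathcal F_+\rho_{\delta/4}$ vanishes for $|t|\le\delta/4$, every Schwartz seminorm of $\mathcal R\Theta_k$ is then $O(1/\lambda_k)$.

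### 4.2 Smooth test functions

Let $\mathcal X$ be the Banach space of all $\phi\in C^L(\mathbb R^\times)$ with
$$\|\phi\|_{\mathcal X}=\max_{0\le j\le L}\ \sup_{x\ne0}\ (|x|+|x|^{-1})^L\,|(x\partial_x)^j\phi(x)|<\infty.$$

**Lemma 4.1.**

1. *The map $\Xi\mapsto\mathcal A(P^L\Xi)$ is continuous from $\mathscr S$ to $\mathcal X$.*
2. *There is a linear map $\mathcal S:\mathcal X\to\mathcal B_\delta$ with $\mathcal A\mathcal S\phi=\phi$ and $\|\mathcal S\phi\|_\infty\lesssim\|\phi\|_{\mathcal X}$.*

*Proof.* 1. Only $s\in Q$ contributes to $\mathcal A(P^L\Xi)$. By (4.1), up to a seminorm of $\Xi$,
$$|(P^L\Xi)(xF(s))|\lesssim|x|^L\,|xf(s)|^{L(d-1)}\langle xf(s)\rangle^{-L(d+1)}\lesssim|x|^L\langle x\rangle^{-2L}.$$
The same bound holds for the derivatives, because
$$x\partial_x\,\mathcal A(P^L\Xi)=\mathcal A\Big(P^L\Big(Ld+\sum_iy_i\partial_i\Big)\Xi\Big).$$

2. Let $\|\phi\|_{\mathcal X}\le1$, and use the variable $\log|x|$ on each half-line. Fix $\eta\in C_c^\infty((-1,1))$ with integral one and vanishing moments of orders $1,\dots,L$. Let $S_k\phi$ be the convolution, in this variable, of $\phi\,\mathbf 1_{\{|\log|x||\le k+1\}}$ with $e^k\eta(e^k\cdot)$.

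Then $\|\phi-S_k\phi\|_\infty\lesssim e^{-kL}$. This follows from Taylor's formula where $|\log|x||\le k$, and from the decay of $\phi$ elsewhere. Put $\phi_k=S_k\phi-S_{k-1}\phi$, with $S_{-1}=0$. Then $\phi=\sum_{k\ge0}\phi_k$, the function $\phi_k$ is supported in $\{|\log|x||\le k+2\}$, and
$$\|\phi_k\|_\infty\lesssim e^{-kL},\qquad\|(x\partial_x)^j\phi_k\|_\infty\lesssim e^{kj},\quad j\ge0.$$

For a large number $\lambda$, put $\lambda_k=\lambda e^k$ and $\Theta_k=\mathcal I_{\lambda_k^{-3}}\phi_k$. By (4.4), we have $\lambda_k^2\lesssim|y_i|\lesssim\lambda_k^{3d+1}$ for $i=0,\dots,d$ on the support of $\Theta_k$. Together with (4.2), this gives
$$|\partial^\alpha(P^{-L}\Theta_k)|\lesssim\lambda_k^{3pd}\big(e^k/\lambda_k^2\big)^{|\alpha|}\le\lambda_k^{3pd-|\alpha|},$$
with constants independent of $\lambda$. Integration by parts yields (4.5). Hence $\Xi=\sum_k\mathcal R\Theta_k$ converges in $\mathscr S$, and each of its seminorms is $O(1/\lambda)$.

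Since $\|\Theta_k\|_\infty\lesssim\lambda_k^{3pd}e^{-kL}$ and $L>3pd$, the series $\sum_k\Theta_k$ converges uniformly. It vanishes near the origin. Thus
$$\mathcal S_0\phi=\sum_k\Theta_k-P^L\Xi$$
defines a bounded linear map $\mathcal X\to L^\infty$ with values in $\mathcal B_\delta$. By (4.3), $\mathcal A\mathcal S_0\phi=\phi-\mathcal K\phi$, where $\mathcal K\phi=\mathcal A(P^L\Xi)$. By part 1, the operator $\mathcal K$ has norm $O(1/\lambda)$ on $\mathcal X$. Choose $\lambda$ such that this norm is at most $1/2$, and put $\mathcal S=\mathcal S_0(I-\mathcal K)^{-1}$. ∎

### 4.3 Proof of Proposition 3.2

For the rest of Section 4, let $v\in\mathcal U$ with $\|v\|_{H^\kappa}\le1$. We use the symbols $\phi_k$, $\lambda_k$, $\Theta_k$ anew.

Write $uv=\sum_{k\ge0}\phi_k$, where $\mathcal F_+\phi_k$ is the restriction of $\mathcal F_+[uv]$ to $\{2^{k-1}<|\omega|\le2^k\}$ for $k\ge1$, and to $[-1,1]$ for $k=0$. Then
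$$\|\phi_k\|_\infty\le\|\mathcal F_+\phi_k\|_1\lesssim2^{k/2}\|\phi_k\|_2.$$
Since $\kappa>1$, the series $uv=\sum_k\zeta\phi_k$ converges absolutely and uniformly. For a large number $\lambda$, put
$$\lambda_k=\lambda2^k,\qquad\varepsilon_k=\lambda_k^{-1/(d-1)},\qquad R_k=\varepsilon_k^{-d},\qquad\Theta_k=\mathcal I_{\varepsilon_k}(\zeta\phi_k).$$
Note that $\lambda_k\le R_k\le\lambda_k^2$ and $R_k^p=\lambda_k^{2\kappa}$. By (4.4),
$$y_0\asymp R_k,\qquad y_1,\dots,y_d\asymp\lambda_k\qquad\text{on }\operatorname{supp}\mathcal I_{\varepsilon_k}\zeta.\tag{4.6}$$

We check (4.5). Fourier inversion gives
$$\mathcal F_+[P^{-L}\Theta_k](t)=\frac1{2\pi}\int_{|\omega|\le2^k}\mathcal F_+\phi_k(\omega)\int e^{i(t\cdot y-\omega\xi(y))}\,(P^{-L}\mathcal I_{\varepsilon_k}\zeta)(y)\,dy\,d\omega.$$
By (4.2) and (4.6), on the domain of integration,
$$|\omega\,\partial^\alpha\xi|\lesssim\lambda^{-1}\lambda_k^{1-|\alpha|},\qquad|\partial^\alpha(P^{-L}\mathcal I_{\varepsilon_k}\zeta)|\lesssim R_k^p\lambda_k^{-|\alpha|},$$
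with constants independent of $\lambda$. Fix $\lambda$ so large that $|\omega\operatorname{grad}\xi|\le\delta/8$ there. For $|t|\ge\delta/4$, the gradient of the phase then has length at least $|t|/2$. Each integration by parts in its direction gains a factor $(\lambda_k|t|)^{-1}$. The volume of the domain, and the factors $y^\alpha$ produced by derivatives in $t$, cost only fixed powers of $\lambda_k$. This proves (4.5). Thus $\Xi=\sum_k\mathcal R\Theta_k$ lies in a bounded subset of $\mathscr S$ that does not depend on $v$.

Put $A_k=R_k^p\|\phi_k\|_2^2$. Then
$$\sum_kA_k\lesssim1,\qquad\|\Theta_k\|_\infty^2\lesssim R_k^p\lambda_kA_k.\tag{4.7}$$
By (4.6), the supports of the $\Theta_k$ have bounded overlap. Hence $\Theta=\sum_k\Theta_k$ satisfies $\Theta(y)^2\lesssim\langle y\rangle^{p+1}$, and the series converges in the sense of tempered distributions. Define
$$\Phi_v=\Theta-P^L\Xi+\mathcal S\mathcal A(P^L\Xi).$$
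This function is linear in $v$ and belongs to $\mathcal B_\delta$. By Lemma 4.1 and (4.3),
$$\mathcal A\Phi_v=\mathcal A\Theta=\sum_k\zeta\phi_k=uv.$$
This proves the proposition. ∎

Since $\Phi_v-\Theta$ is bounded, the construction also gives
$$\Phi_v^2\lesssim1+\sum_k\Theta_k^2,\qquad\Phi_v(y)^2\lesssim\langle y\rangle^{p+1}.\tag{4.8}$$

### 4.4 Main stochastic term

In general $\mathbb E|T|^p=\infty$, so the growth bound in (4.8) does not make $\Phi_v(T)$ square integrable. We use instead that a large value of $T$ is caused by one jump.

**Lemma 4.2.** *For all $y\in\mathbb R^{d+1}$ and $l\ge1$,*
$$\mathbb E\big[\Phi_v(T+y)^2\,\mathbf 1_{\{|y|\le l|T|\}}\big]\lesssim l^{p+1}\langle y\rangle^2.$$

*Proof.* By (4.7) and (4.8), it suffices to prove the bound $l^{p+1}\langle y\rangle^2A_k$ with $\Theta_k$ in place of $\Phi_v$.

If $\Theta_k(T+y)\ne0$ and $|y|\le l|T|$, then $|T|\ge c_1\tau$ for a number $\tau\asymp R_k/l$, where $c_1$ is the constant of Lemma A.1. By that lemma and (4.7), the event that no jump has length above $\tau$ contributes at most a constant times
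$$R_k^p\lambda_kA_k\,\tau^{-p-1}\lesssim l^{p+1}A_k.$$
We bound the indicator of the complementary event by the number of such jumps. By (2.2), its contribution is at most $\mathbb EB_k(T+y)$, where
$$B_k(y')=\int_{|z|>\tau}\Theta_k(z+y')^2\,\Pi(dz).$$
Since $\mathbb E|T|^2\lesssim1$, it remains to show that $B_k(y')\lesssim l^p\langle y'\rangle^2A_k$. Let $c>0$ be a small constant.

*Case $|y'|>c\lambda_k$.* Put $q_0=\max\{2,p-1/2\}$. Then $\Pi(|z|>\tau)\lesssim\tau^{-q_0}$ by Lemma A.1, and $R_k^{p-q_0}\le\lambda_k$. Therefore
$$B_k(y')\lesssim R_k^p\lambda_kA_k\,\tau^{-q_0}\lesssim l^{q_0}\lambda_k^2A_k\lesssim l^p|y'|^2A_k.$$

*Case $|y'|\le c\lambda_k$.* Suppose that $xF(s)+y'\in\operatorname{supp}\Theta_k$. By (4.6), the coordinates of $xF(s)$ and $xF(s)+y'$ agree up to factors $1+O(c)$. For small $c$, it follows with (4.2) that
$$s\in Q,\qquad r(s)\in(\varepsilon_k/2,3\varepsilon_k)^d,\qquad x\in J_2.$$
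The set of these $s$ has measure $\lesssim\varepsilon_k^{pd}=R_k^{-p}$.

Fix such an $s$. For every $x\in J_2$, all coordinates of $xF(s)$ are $\gtrsim\lambda_k$. So $x\mapsto\xi(xF(s)+y')$ is defined on $J_2$. Its derivative equals $1$ if $y'=0$. By the bound on the second derivatives in (4.2), it equals $1+O(c)\ge1/2$ in general. Substituting this map in (2.1), and using $v_0\le M$ on $J_2$, we obtain
$$B_k(y')\lesssim R_k^{2p}\,R_k^{-p}\,\|\phi_k\|_2^2=A_k.\qquad∎$$

Let $w$ be the probability density on $\mathbb R^{d+1}$ proportional to $\langle y\rangle^{-p-d-3}$, and put $w_\delta(y)=\delta^{d+1}w(\delta y)$. Suppose that a function $\varphi$ has spectrum in $\{|t|\le2\delta\}$ and satisfies $|\varphi|\le w_\delta$. We have
$$\nabla_y\varphi=\varphi*\nabla_y\rho_{2\delta},\qquad w_\delta(z-z')\le w_\delta(z)\langle\delta z'\rangle^{p+d+3}.$$
It follows that
$$|\nabla_y\varphi|\le C_0\,\delta|y|\,w_\delta,\qquad|y|\le1/\delta,\tag{4.9}$$
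where $C_0$ does not depend on $\delta$.

We now choose $\delta\in(0,1]$ so small that
$$C_0^2\delta+\mathbb E\big[\langle T\rangle^2\mathbf 1_{\{|T|>\delta^{-1/2}\}}\big]\le\frac1{32},\qquad\delta\,\mathbb E|T|\le\frac12.\tag{4.10}$$
By Lemma A.1, one choice works for all triplets in $\mathcal T(M)$.

Put $S=\{i\le l:|T_i|>\delta^{-1/2}\}$ and $T_I=\sum_{i\in I}T_i$, and define
$$\bar\Psi_l=(C_0\sqrt\delta)^{l-|S|}\sum_{I\subset S}\int|\Phi_v(z+T_I)|\,w_\delta(z)\,dz.$$

**Lemma 4.3.** *We have $\mathbb E\bar\Psi_l^2\lesssim4^{-l}$. If $\Phi$ is continuous, has spectrum in $\{|t|\le\delta\}$ and satisfies $|\Phi|\le|\Phi_v|$, then*
$$|\nabla_{T_1}\cdots\nabla_{T_l}\Phi(0)|\lesssim\bar\Psi_l.$$
*The constants do not depend on $l$. In particular, $\mathbb E\Psi_l^2\lesssim4^{-l}$.*

*Proof.* Since $\Phi=\Phi*\rho_\delta$,
$$\nabla_{T_1}\cdots\nabla_{T_l}\Phi(0)=\int\Phi(z)\,\nabla_{-T_1}\cdots\nabla_{-T_l}\rho_\delta(z)\,dz.$$
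We have $|\rho_\delta|\lesssim w_\delta$. Applying (4.9) successively to the differences with $i\notin S$, and expanding those with $i\in S$, gives the second claim.

For the first claim, let $V$ have density $w_\delta$ and be independent of the $T_i$. By the Cauchy–Schwarz inequality,
$$\mathbb E\bar\Psi_l^2\le2^l\sum_{I\subset\{1,\dots,l\}}\mathbb E\Big[\prod_{i\notin I}\big(C_0^2\delta+\mathbf 1_{\{i\in S\}}\big)\Big]\ \mathbb E\big[\mathbf 1_{\{I\subset S\}}\Phi_v(V+T_I)^2\big].$$
By (4.10), the first expectation is at most $32^{-(l-|I|)}$. The second is bounded for $I=\emptyset$, since $\mathbb E|V|^{p+1}<\infty$.

Let $I=\{1,\dots,j\}$ with $j\ge1$. At the cost of a factor $j$, we may restrict to the event that $T_1$ is the longest of $T_1,\dots,T_j$. Then $y=T_2+\dots+T_j$ satisfies $|y|\le j|T_1|$. Condition on $V,T_2,\dots,T_j$.

- On $\{|V|\le|T_1|\}$ we have $|V+y|\le2j|T_1|$, and Lemma 4.2 applies.
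- On $\{|V|>|T_1|\}$ we have $|V+T_I|\le3j|V|$, and (4.8) applies.

Together, these bound the conditional expectation by a constant times $j^{p+1}\langle V\rangle^{p+1}\langle y\rangle^2$. Since $\langle y\rangle\le\prod_{i=2}^j\langle T_i\rangle$, (4.10) yields
$$\mathbb E\big[\mathbf 1_{\{I\subset S\}}\Phi_v(V+T_I)^2\big]\lesssim j^{p+2}\,32^{-(j-1)}.$$
Altogether, $\mathbb E\bar\Psi_l^2\lesssim4^l\,l^{p+2}\,32^{-l}\lesssim4^{-l}$. ∎

### 4.5 Removing the drift and the Gaussian part

**Lemma 4.4.** *We have $\displaystyle\sum_{l\ge1}\frac{(-1)^{l+1}}l\,\mathbb E\Psi_l=\mathcal Lv$.*

*Proof.* For $0<a\le\delta/4$, put $\Phi^a(y)=\Phi_v(y)\rho(ay)/\rho(0)$. All derivatives of $\Phi_v=\Phi_v*\rho_\delta$ have polynomial growth, so $\Phi^a\in\mathscr S$. Moreover, $|\Phi^a|\le|\Phi_v|$ and
$$\Phi^a(y)=\int e^{it\cdot y}\mu_a(t)\,dt,$$
where $\mu_a$ is smooth and supported in $\{|t|\le\delta\}$. On this ball, $|\psi-1|\le1/2$ by (4.10). Hence
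$$\sum_{l\ge1}\frac{(-1)^{l+1}}l\,\mathbb E\,\nabla_{T_1}\cdots\nabla_{T_l}\Phi^a(0)=\int\sum_{l\ge1}\frac{(-1)^{l+1}}l(\psi-1)^l\mu_a\,dt=\int\mu_a\log\psi\,dt.$$
By continuity, $\log\psi$ is the Lévy–Khintchine exponent of $T$. It differs from $\int(e^{it\cdot z}-1-it\cdot z)\,\Pi(dz)$ by a polynomial of degree at most two. Since $\Phi^a(y)=O(|y|^3)$, all such polynomials integrate to zero against $\mu_a$. The last integral therefore equals $\int\Phi^a\,d\Pi$.

Now let $a\to0$. On the left, dominated convergence applies by Lemma 4.3. On the right, it applies by Lemma A.1, because $|\Phi_v(z)|\lesssim|z|^2+|z|^{q_0}$ with $q_0=\max\{2,p-1/2\}$. The limit is $\int\Phi_v\,d\Pi$, which equals $\mathcal Lv$ by (2.1) and Proposition 3.2. ∎

*Proof of Theorem 3.3.* By Lemmas 4.3 and 4.4, the bias of $\hat{\mathcal L}_Wv$ is $O(2^{-N})$. By (2.3), $\operatorname{Var}\hat\Psi_l\lesssim l4^{-l}/N$. Minkowski's inequality now gives the risk bound.

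The same estimate shows that the centred terms with $l>l_0$ contribute $O(2^{-l_0})$ to $\sqrt N\hat{\mathcal L}_Wv$ in $L^2$, uniformly in $N$. Also $\|\Psi_l^{(1)}(T)\|_{L^2}\lesssim2^{-l}$. Applying the second part of (2.3) for $l\le l_0$ and letting $l_0\to\infty$, we obtain
$$\sqrt N\big(\hat{\mathcal L}_Wv-\mathcal Lv\big)-\frac1{\sqrt N}\sum_{j=1}^N\sum_{l\ge1}(-1)^{l+1}\Psi_l^{(1)}(T_j)\to0\quad\text{in }L^2.$$
The classical central limit theorem and $n/N\to m^d$ complete the proof. ∎

## 5 Proof of Theorem 3.5

Let $D=(0,\Delta)^d$, and put $\mathbf f(s)=(f(s+j\Delta))_{j\in\mathbb Z^d}$ for $s\in D$. A jump of size $x$ at $-s$ adds $x\mathbf f(s)$ to the field $(Y_j)$. Let $\mathbb V$ be the smallest linear space that contains $\mathbf f(s)$ for almost all $s\in D$. It has finite dimension, because $f$ has compact support. Fix an integer $\ell>\gamma$.

### 5.1 Averaging over the position of a jump

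Let $U:\mathbb V\to\mathbb R$ be bounded and smooth with bounded derivatives. For Borel sets $B\subset D$, put
$$\bar U(x)=\int_DU(x\mathbf f(s))\,ds,\qquad\mathcal E_U(B)^2=\sum_{|\alpha|\le\ell}\int_{J_2}\int_B|\partial^\alpha U(x\mathbf f(s))|^2\,ds\,dx.$$

**Lemma 5.1.** *In each case of Theorem 3.5, $\|\zeta\bar U\|_{H^\gamma}\lesssim\mathcal E_U(D)$.*

*Proof.* It suffices to find a decomposition $\bar U=\sum_{k\ge0}\bar U_k$ and numbers $\mathcal E_k$ with
$$\|\zeta\bar U_k\|_{H^j}\lesssim2^{k(j-\gamma)}\mathcal E_k\quad(j=0,\ell),\qquad\sum_k\mathcal E_k^2\lesssim\mathcal E_U(D)^2.\tag{5.1}$$
Indeed, the part of $\zeta\bar U$ with frequencies $\langle\omega\rangle\asymp2^i$ then has $L^2$-norm
$$\lesssim2^{-i\gamma}\sum_k\min\big\{2^{(i-k)\gamma},2^{(k-i)(\ell-\gamma)}\big\}\,\mathcal E_k,$$
and Young's inequality for sequences gives the claim.

*Case (c).* The set $D_k=\{s\in D:2^k\le\langle\mathbf f(s)\rangle<2^{k+1}\}$ has measure $\lesssim2^{-qk}$. Let $\bar U_k$ be the integral over $D_k$. Differentiation under the integral and the Cauchy–Schwarz inequality give (5.1), with $\mathcal E_k=\mathcal E_U(D_k)$ and $\gamma=q/2$.

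*Case (a).* Choose $s_*\in(0,\Delta)$ so small that $(0,s_*)$ contains no point of $\theta+\Delta\mathbb Z$ and $ps_*|\operatorname{grad}\log g|\le1/2$ on $D$. Take a smooth partition of unity $(\chi_l)_{l\ge0}$ on $(0,\Delta)$ with the following properties:

- $s\asymp2^{-pl}$ on the support of $\chi_l$;
- for $l\ge1$, this support is a compact subset of $(0,s_*)$;
- for each $j$, the functions $(s\partial_s)^j\chi_l$ are bounded uniformly in $l$.

For $\mathbf l\in\mathbb N_0^d$, put $|\mathbf l|=\sum_il_i$ and
$$\chi_{\mathbf l}(s)=\prod_i\chi_{l_i}(s_i),\qquad\bar U_{\mathbf l}(x)=\int_D\chi_{\mathbf l}(s)\,U(x\mathbf f(s))\,ds,\qquad k(\mathbf l)=|\mathbf l|-\max_il_i.$$
We claim that
$$\|\zeta\bar U_{\mathbf l}\|_{H^j}\lesssim2^{jk(\mathbf l)}\,2^{-p|\mathbf l|/2}\,\mathcal E_U(\operatorname{supp}\chi_{\mathbf l}),\qquad j=0,\dots,\ell.\tag{5.2}$$
For $\mathbf l=0$ this is clear, since $\mathbf f$ is bounded on the support of $\chi_{\mathbf l}$.

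Otherwise we may assume that $l_1=\max_il_i\ge1$. We compensate a change of the jump size by a change of $s_1$, using the vector field
$$\mathcal V=x\partial_x+\vartheta(s)\,\partial_{s_1},\qquad\vartheta(s)=\frac{ps_1}{1-ps_1\partial_1\log g(s)}.$$
It satisfies $\mathcal V(xf(s))=0$. Every nonzero entry of $x\mathbf f(s)$ has the form
$$xf(s)\,\tilde g(s)\prod_{i\in I}s_i^{1/p},\qquad I\subset\{1,\dots,d\},$$
where $\tilde g$ and all its derivatives in $s_1$ are bounded for $s_1<s_*$. Each application of $\mathcal V$ acts only on the factor $\tilde g\prod_{i\in I}s_i^{1/p}$. After one or more applications, this factor is $O(s_1^{1/p})$ if $1\in I$ and $O(s_1)$ otherwise. On the support of $\chi_{\mathbf l}$ we therefore have
$$|\mathcal V^j(x\mathbf f(s))|\lesssim f(s)\,s_1^{1/p}\asymp2^{k(\mathbf l)},\qquad j\ge1,\quad x\in J_2.$$
Integration by parts in $s_1$ gives
$$(x\partial_x)^j\bar U_{\mathbf l}(x)=\int_D(\mathcal V+\partial_1\vartheta)^j\big[\chi_{\mathbf l}(s)\,U(x\mathbf f(s))\big]\,ds.$$
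Since $\nu_d(\operatorname{supp}\chi_{\mathbf l})\lesssim2^{-p|\mathbf l|}$, the chain rule and the Cauchy–Schwarz inequality yield (5.2).

Now let $\bar U_k$ be the sum of all $\bar U_{\mathbf l}$ with $k(\mathbf l)=k$. For such $\mathbf l$, the number $a=\sum_i(\max_{i'}l_{i'}-l_i)$ is nonnegative, and $|\mathbf l|=(kd+a)/(d-1)$. Given $k$ and $a$, there are at most $(a+1)^d$ such indices. Hence
$$\sum_{k(\mathbf l)=k}2^{-p|\mathbf l|}\le2^{-2k\kappa}\sum_{a\ge0}(a+1)^d\,2^{-pa/(d-1)}\lesssim2^{-2k\kappa}.$$
Put $\mathcal E_k^2=\sum_{k(\mathbf l)=k}\mathcal E_U(\operatorname{supp}\chi_{\mathbf l})^2$. The supports have bounded overlap, so (5.2) and the Cauchy–Schwarz inequality give (5.1) with $\gamma=\kappa$.

*Case (b).* If $d=1$, then $k(\mathbf l)=0$ for all $\mathbf l$. If $\theta\le\Delta$, then $f(s)$ is the only nonzero entry of $\mathbf f(s)$, so $\mathcal V(x\mathbf f(s))=0$. In both situations, (5.2) holds without the factor $2^{jk(\mathbf l)}$. Summing over $\mathbf l$ gives $\|\zeta\bar U\|_{H^\ell}\lesssim\mathcal E_U(D)$. ∎

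### 5.2 Summation over the cells

Let $G$ be the indicator of a Borel subset of $\mathbb R^W$, and write $Y=(Y_j)_{j\in W}$. Only $O(n)$ of the cells $i\Delta-D$, $i\in\mathbb Z^d$, influence $Y$, and sums over $i$ run over these cells. Define $\iota_i:\mathbb V\to\mathbb R^W$ by $(\iota_iy)_j=y_{j-i}$.

Let $\Pi_h$ be the sum over $i$ of the images of $h(x)\,dx\,ds$ under $(x,s)\mapsto x\,\iota_i\mathbf f(s)$. This is a finite signed measure. Comparing characteristic functions shows that, for $\tau\in[0,1]$, the law $\mathbb P_{\tau h}^W$ is the convolution of $\mathbb P_0^W$ with the convolution exponential of $\tau(\Pi_h-\Pi_h(\mathbb R^W)\delta_0)$. Therefore
$$\frac d{d\tau}\mathbb E_{\tau h}G(Y)=\sum_i\int h(x)\,\bar U^{(i)}(x)\,dx,\tag{5.3}$$
where $U^{(i)}(y)=\mathbb E_{\tau h}\big[G(Y+\iota_iy)-G(Y)\big]$.

Fix $\tau$. By Assumption 3.4,
$$v_0+\tau h\ge v_0\mathbf 1_{\{|x|<\min J_2\}}+c_0\mathbf 1_{J_2}.$$
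So under $\mathbb P_{\tau h}^W$ we can write $Y=\sum_i\iota_i(Z_i+Z_i')+Y'$, where all $Z_i$, $Z_i'$ and $Y'$ are independent. Here $Z_i$ is a copy of the vector $Z$ of Appendix A.2. The vector $Z_i'$ is the sum of $x\mathbf f(s)$ over the points of a Poisson process with the finite intensity $\mu=c_0\,dx\,ds$ on $J_2\times D$.

Define
$$G_i(y)=\mathbb E\,G\big(Y-\iota_i(Z_i+Z_i')+\iota_iy\big)-\mathbb E\,G(Y).$$
Then $U^{(i)}(y)=\mathbb E\,G_i(Z_i+Z_i'+y)$. The variables $G_i(Z_i+Z_i')$ are the conditional expectations of $G(Y)-\mathbb EG(Y)$ given independent $\sigma$-fields. Bessel's inequality thus gives
$$\sum_i\mathbb E\,G_i(Z_i+Z_i')^2\le\operatorname{Var}G(Y)\le1.\tag{5.4}$$

Let $H$ be a bounded functional of a Poisson process $\eta$ with intensity $\mu$, and let $\varphi\in L^2(\mu)$. By (2.2) and the Cauchy–Schwarz inequality,
$$\Big|\int\varphi(z)\,\mathbb EH(\eta+\delta_z)\,\mu(dz)\Big|=\Big|\mathbb E\Big[H(\eta)\sum_{z\in\eta}\varphi(z)\Big]\Big|\lesssim\|H(\eta)\|_{L^2}\,\|\varphi\|_{L^2(\mu)}.$$
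By duality,
$$\int\big(\mathbb EH(\eta+\delta_z)\big)^2\mu(dz)\lesssim\mathbb EH(\eta)^2.\tag{5.5}$$
We apply Lemma A.2 to $y\mapsto\mathbb EG_i(Z_i'+y)$, and then (5.5) conditionally on $Z_i$. This shows that $U^{(i)}$ is smooth with bounded derivatives, and that
$$\mathcal E_{U^{(i)}}(D)^2\lesssim\int_{J_2}\int_D\mathbb E\Big(\mathbb E\big[G_i(Z_i+Z_i'+x\mathbf f(s))\,\big|\,Z_i\big]\Big)^2ds\,dx\lesssim\mathbb E\,G_i(Z_i+Z_i')^2.$$
Since $h=\zeta h$, we conclude from (5.3), Lemma 5.1 and (5.4) that
$$\Big|\frac d{d\tau}\mathbb E_{\tau h}G(Y)\Big|\lesssim\|h\|_{H^{-\gamma}}\sum_i\mathcal E_{U^{(i)}}(D)\lesssim\sqrt n\,\|h\|_{H^{-\gamma}}.$$
The constant does not depend on $G$, $W$, $h$ or $\tau$. Integration over $\tau\in[0,1]$ proves (3.1). ∎

## A Appendix

### A.1 A tail estimate

**Lemma A.1.** *Let Assumption 3.1 hold. There is $c_1>0$ such that, uniformly over $\mathcal T(M)$ and $\tau>0$,*
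$$\mathbb P\big(|T|\ge c_1\tau\text{ and no jump of }T\text{ has length above }\tau\big)\lesssim\tau^{-p-1}.$$
*For each $q\in[2,p)$, both $\int|z|^q\,\Pi(dz)$ and $\mathbb E|T|^q$ are bounded on $\mathcal T(M)$.*

*Proof.* By (2.1),
$$\int|z|^q\,\Pi(dz)=\int|F(s)|^q\,ds\int|x|^qv_0(x)\,dx\lesssim1.$$
For the tail bound we may assume $\tau\ge2$. Let $T'$ be $T$ with all jumps longer than $\tau$ removed. Its mean and variance are uniformly bounded. By the Lévy–Khintchine formula, each coordinate satisfies
$$\log\mathbb Ee^{\pm aT_i'}\le C(a+a^2e^{a\tau}),\qquad a>0.$$
The right side is bounded for $a=(\log\tau)/\tau$. Markov's inequality then gives $\mathbb P(|T'|\ge c_1\tau)\lesssim\tau^{-c_1/\sqrt{d+1}}$, and we take $c_1=(p+1)\sqrt{d+1}$.

Finally, for every $q'\in(q,p)$ and $\tau\ge1$,
$$\mathbb P(|T|\ge c_1\tau)\lesssim\Pi(|z|>\tau)+\tau^{-p-1}\lesssim\tau^{-q'}.$$
This bounds $\mathbb E|T|^q$. ∎

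### A.2 Smoothing by the Gaussian part and the small jumps

We use the notation of Section 5. Let $K_1$ be the exponent of the triplet $(0,b_0,v_0\mathbf 1_{\{|x|<\min J_2\}})$. Put $D'=\{s\in D:|\mathbf f(s)|\le a\}$, with $a$ so large that the quadratic form $\int_{D'}(t\cdot\mathbf f(s))^2ds$ is positive definite on $\mathbb V$. Let $Z$ be a random vector in $\mathbb V$ with characteristic function $\exp\int_{D'}K_1(t\cdot\mathbf f(s))\,ds$.

**Lemma A.2.** *Let Assumption 3.4 hold, and let $H:\mathbb V\to\mathbb R$ be bounded and measurable. Then $y\mapsto\mathbb EH(Z+y)$ is smooth, and*
$$|\partial^\alpha\,\mathbb EH(Z+y)|^2\le C_\alpha\,\mathbb EH(Z+y)^2,$$
*where $C_\alpha$ does not depend on $H$ or $y$.*

*Proof.* The function $\mathbf f$ is bounded on $D'$ and the quadratic form is positive definite. So there is $c>0$ such that, for every $t\in\mathbb V$, the set $\{s\in D':|t\cdot\mathbf f(s)|\ge c|t|\}$ has measure at least $c$. Further, $\operatorname{Re}K_1\le0$, and $\operatorname{Re}(K-K_1)$ is bounded. By Assumption 3.4, the characteristic function of $Z$ therefore decays faster than any power.

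The Lévy measure of $Z$ has bounded support, so all derivatives of its exponent grow at most polynomially. Hence, for each $j\ge1$, the vector $Z$ is a sum of $j$ independent vectors with a common density $\varphi\in\mathscr S(\mathbb V)$.

Let $B(y)$ be the supremum of the norm of the Hessian of $\varphi$ on the unit ball around $y$. Since $\varphi\ge0$, Taylor's formula gives
$$|\operatorname{grad}\varphi|\le\varphi/\varepsilon+\varepsilon B/2,\qquad0<\varepsilon\le1.$$
Optimizing over $\varepsilon$ yields $|\operatorname{grad}\varphi|^2\lesssim\varphi(\varphi+B)$. In particular, $\int_{\{\varphi>0\}}|\operatorname{grad}\varphi|^2/\varphi<\infty$.

Now put one derivative on each convolution factor:
$$\partial_{i_1}\cdots\partial_{i_j}\mathbb EH(Z+y)=(-1)^j\int H(y+z_1+\dots+z_j)\prod_{k=1}^j\partial_{i_k}\varphi(z_k)\,dz_1\cdots dz_j.$$
The Cauchy–Schwarz inequality with respect to $\prod_k\varphi(z_k)\,dz_k$ gives the claim. For $\alpha=0$, it is Jensen's inequality. ∎
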